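# Duality in linear optimization with unrestricted infinite coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dvorak and Kolmogorov extended strong LP duality to programs with coefficients $\pm\infty$ whose positions satisfy six conditions. We prove a strong duality theorem in which infinite coefficients may stand anywhere and may have arbitrary orders of magnitude, over any linearly ordered division ring. Their theorem is a special case. We also determine the duality gap in their original arithmetic, and we replace the six conditions by a necessary and sufficient condition on the positions of the infinities.

**Keywords:** strong duality, theorems of alternatives, infinite coefficients, ordered division rings

## 1 Introduction

A linear program and its dual certify each other's optimum. Dvorak and Kolmogorov [9] studied how much of this survives when coefficients may be infinite, as happens when hard constraints are written into an objective function. We first recall their result.

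For a linearly ordered field $F$, put $F_\infty=F\cup\{\bot,\top\}$, where $\bot$ is the least element, $\top$ is the greatest, and negation exchanges them. All index sets in this paper are finite. For $a:J\to F_\infty$ and nonnegative $x:J\to F$, the arithmetic of [9] gives

$$
a\cdot x=\begin{cases}\bot&\text{if $a$ contains $\bot$,}\\ \top&\text{if $a$ has no $\bot$, and some $j$ has $a_j=\top$ and $x_j>0$,}\\ \sum_{a_j\in F}x_ja_j&\text{otherwise.}\end{cases}\tag{1}
$$

An *extended program* $P=(A,b,c)$ consists of $A:I\times J\to F_\infty$, $b:I\to F_\infty$ and $c:J\to F_\infty$. Its *dual* is $D=(-A^T,c,b)$. A *solution* is a nonnegative $x:J\to F$ with $A\cdot x\le b$, and its *value* is $c\cdot x$.

A program is *feasible* if it has a value other than $\top$. It is *unbounded* if it has a value at most $r$ for every $r\in F$. Its *optimum* $P^\star$ is $\top$ if it is infeasible and $\bot$ if it is unbounded. In the remaining case $P^\star$ is the least value, and is undefined if there is none.

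An extended program is *valid* if the following hold:

- (V1) no row of $A$ contains both $\bot$ and $\top$;
- (V2) no column of $A$ contains both $\bot$ and $\top$;
- (V3) if $b_i=\bot$, then row $i$ of $A$ has no $\bot$;
- (V4) if $c_j=\bot$, then column $j$ of $A$ has no $\top$;
- (V5) if $b_i=\top$, then row $i$ of $A$ has no $\top$;
- (V6) if $c_j=\top$, then column $j$ of $A$ has no $\bot$.

**Theorem 1.1** (`ValidELP.strongDuality` [9]). *A valid extended program $P$ and its dual $D$ both have defined optima, and $P^\star=-D^\star$ unless both are infeasible.*

Examples in [9] show that no single condition can simply be dropped. The obstacle is that the symbols $\bot$ and $\top$ do not record how two infinities compare when they compete.

Our contributions are these.

- We strengthen Bartl's version of the Farkas lemma so that right-hand sides may be Dedekind cuts (Section 1.1).
- We prove strong duality, with attainment, for infinite coefficients of arbitrary magnitudes in arbitrary positions. This is the main result (Theorem 1.6).
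- We deduce a strong duality theorem for all extended programs. It uses the same dual and reduces to Theorem 1.1 on valid programs (Theorem 1.9).
- With the definitions of [9] unchanged, we identify the duality gap of every extended program, and we find exactly which placements of infinities guarantee duality (Theorems 1.11–1.13).

### 1.1 Bartl's theorem with cuts

In this subsection, $R$ is a linearly ordered division ring, $W$ is a left $R$-module, and $V$ is a linearly ordered left $R$-module in which multiplication by nonnegative scalars is monotone. We fix linear maps $\alpha_k:W\to R$, indexed by a finite set $K$, and a linear map $\gamma:W\to V$.

A *multiplier family* is a nonnegative $\lambda:K\to V$ such that $\gamma(w)=\sum_k\alpha_k(w)\lambda_k$ for all $w\in W$. A *descent ray* is a vector $d\in W$ with $\gamma(d)<0$ and $\alpha_k(d)\ge0$ for all $k$.

**Theorem 1.2** (`fintypeFarkasBartl`; Bartl [2], formally verified in [9]). *There is either a multiplier family or a descent ray, but not both.*

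We strengthen the first alternative.

**Theorem 1.3** (`cutFarkasBartl`). *For $k\in K$, let $U_k\subseteq R$ be upward closed. Suppose that*
$$X=\{w\in W:\alpha_k(w)\in U_k\text{ for all }k\}$$
*is nonempty. Then precisely one of these objects exists:*

- *a multiplier family $\lambda$ such that, for every $u\in\prod_kU_k$, some $w\in X$ satisfies $\gamma(w)\le\sum_ku_k\lambda_k$;*
- *a descent ray.*

For $U_k=R_{\ge0}$ this is Theorem 1.2. When every $U_k$ has a least element, it is essentially the LP duality of [2]. What we need is that a single $\lambda$ suffices even when the sets $U_k$ have no infimum in $R$.

### 1.2 Infinite coefficients of arbitrary magnitudes

Fix a linearly ordered division ring $R$ and a convex subring $O\subseteq R$ containing $1$. Elements of $O$ are called *finite*, and all others *infinite*. The *infinitesimals* form the ideal
$$\mathfrak m=\{0\}\cup\{t\ne0:t^{-1}\notin O\}$$
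of $O$, and $F=O/\mathfrak m$ is a linearly ordered division ring. The *standard part* $\operatorname{std}:R\to F_\infty$ sends finite elements to their residues, positive infinite elements to $\top$, and negative infinite elements to $\bot$.

Every linearly ordered field $F$ arises in this way. Take the Laurent series field $R=F((\varepsilon))$, ordered by the sign of the lowest-degree coefficient, with $O=F[[\varepsilon]]$. Another example is an ultrapower of $\mathbb R$, with $O$ given by the bounded sequences. Its elements can grow at arbitrary rates.

**Definition 1.4.** A *scale* is a left $O$-submodule $N$ of $R$. We write $s\le_Nt$ if $s\le t+n$ for some $n\in N$. The *polar* of $N$ is
$$N^\circ=\{t\in R:Nt\subseteq\mathfrak m\}.$$

For example, $O^\circ=\mathfrak m$, $\mathfrak m^\circ=O$, $R^\circ=\{0\}$ and $\{0\}^\circ=R$. A polar is a scale of the opposite ring $R^{\mathrm{op}}$, which equals $R$ when $R$ is a field.

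**Definition 1.5.** A *scaled program* $P=(A,b,c,N,E)$ over $R$ consists of arbitrary $A:I\times J\to R$, $b:I\to R$ and $c:J\to R$, a scale $N_j$ for each variable (its *range*), and a scale $E_i$ for each constraint (its *tolerance*).

A *solution* is a vector $x$ such that
$$0\le x_j\in N_j\quad(j\in J),\qquad \sum_jx_jA_{ij}\le_{E_i}b_i\quad(i\in I).$$
Its *value* is $\operatorname{std}(c\cdot x)$, where $c\cdot x=\sum_jx_jc_j$. Feasibility, unboundedness and the optimum are defined from the values as before.

The *dual* is the scaled program $(-A^T,c,b,E^\circ,N^\circ)$ over $R^{\mathrm{op}}$. Written in $R$, its solutions are the vectors $y$ such that
$$0\le y_i\in E_i^\circ\quad(i\in I),\qquad-\sum_iA_{ij}y_i\le_{N_j^\circ}c_j\quad(j\in J).$$
Their values are $\operatorname{std}(b\cdot y)$, where $b\cdot y=\sum_ib_iy_i$.

**Theorem 1.6** (`ScaledLP.strongDuality`). *Every scaled program $P$ and its dual $D$ have defined optima, and $P^\star=-D^\star$ unless both are infeasible. In particular, a finite optimum is attained on both sides.*

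Nothing is assumed about the coefficients or the scales. For $O=R$, ranges $R$ and tolerances $\{0\}$, the theorem is ordinary LP duality. The principal new case has all ranges equal to $O$ and all tolerances equal to $\mathfrak m$. Then the variables are finite and the constraints hold up to infinitesimals, on both sides.

**Corollary 1.7** (`scaledFarkas`). *For arbitrary $A,b,N,E$, precisely one of these objects exists:*

- *a nonnegative $x\in\prod_jN_j$ with $\sum_jx_jA_{ij}\le_{E_i}b_i$ for all $i$;*
- *a nonnegative $y\in\prod_iE_i^\circ$ with $-\sum_iA_{ij}y_i\le_{N_j^\circ}0$ for all $j$ and $\operatorname{std}(b\cdot y)<0$.*

### 1.3 Consequences for extended programs

In this subsection $R$ is a field and $O\ne R$.

**Definition 1.8.** A *lift* of an extended program $P$ is a scaled program with ranges $O$ and tolerances $\mathfrak m$ whose coefficients have those of $P$ as their standard parts.

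The *canonical lift* is defined over $F((\varepsilon))$, with $M=\varepsilon^{-1}$. It keeps all finite coefficients, replaces every $\top$ by $M$, and replaces $\bot$ by $-M$ in $A$ and by $-M^2$ in $b$ and $c$. We write $P^\natural$ for its optimum.

Because of the counterexamples in [9], a theorem without preconditions must interpret some invalid programs differently. The canonical lift does so by allowing the variables to have infinitesimal parts.

**Theorem 1.9** (`canonicalDuality`). *For every extended program $P$ with dual $D$, both $P^\natural$ and $D^\natural$ are defined, and $P^\natural=-D^\natural$ unless both equal $\top$. If $P$ is valid, then $P^\natural=P^\star$ and $D^\natural=D^\star$.*

Thus Theorem 1.6 implies Theorem 1.1. Over the reals, $P^\natural$ also has a description without infinitesimals.

**Corollary 1.10** (`bigM_limit`). *Let $F=\mathbb R$. Form an ordinary program $P_\mu$ by substituting a real number $\mu>0$ for $M$ in the canonical lift, and adding $\mu^{-1/2}$ to every entry of $b$ and $c$. If $(P^\natural,D^\natural)\ne(\top,\top)$, then $P_\mu^\star\to P^\natural$ as $\mu\to\infty$.*

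The remaining results concern $P^\star$ exactly as defined in [9]. Call a lift *admissible* if it or its dual is feasible.

**Theorem 1.11** (`dualityGap`). *For every extended program $P$, the optimum $P^\star$ is defined and equals the smallest optimum of a lift of $P$. If $P$ or its dual $D$ is feasible, then admissible lifts exist, and*
$$P^\star=\min_LL^\star,\qquad -D^\star=\max_LL^\star,$$
*where $L$ ranges over the admissible lifts of $P$. In particular, $P^\star\le-D^\star$ in this case.*

So the arithmetic (1), including the rule $0\cdot\bot=\bot$, computes the most favourable choice of magnitudes for the infinities. A gap occurs exactly when the choice of admissible lift affects the optimum. That $P^\star$ is always defined was stated without proof in a footnote of [9].

The *pattern* of a program records the positions of $\bot$ and $\top$ in $A,b,c$. It determines the sets
$$I_0=\{i:b_i\ne\top\text{ and row $i$ of $A$ has no }\bot\},$$
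$$J_0=\{j:c_j\ne\top\text{ and column $j$ of $A$ has no }\top\}.$$
The pattern is *blocked* if $b_i=\bot$ for some $i\in I_0$ or $c_j=\bot$ for some $j\in J_0$. We also consider two conditions:

- (C1) for each $i\notin I_0$, either $b_i=\top$, or $A_{ij}=\bot$ for some $j\in J_0$;
- (C2) for each $j\notin J_0$, either $c_j=\top$, or $A_{ij}=\top$ for some $i\in I_0$.

**Theorem 1.12** (`patternDuality`). *For a given pattern, the following are equivalent.*

1. *Every program $P$ with this pattern satisfies $P^\star=-D^\star$, unless both $P$ and $D$ are infeasible.*
2. *The pattern is blocked, or else $b,c$ contain no $\bot$ and both (C1) and (C2) hold.*

For instance, the program
$$A=\begin{pmatrix}1&\top&\top\\ \bot&\top&\bot\end{pmatrix},\qquad b=(1,\top),\qquad c=(-1,0,\top)$$
violates (V1), (V2), (V5) and (V6) at once. It satisfies the second condition of the theorem, and it has $P^\star=-1$ and $D^\star=1$.

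The four preconditions of `extendedFarkas` in [9] have an exact replacement as well. Here we take $c=0$.

**Theorem 1.13** (`patternFarkas`). *For arbitrary $A,b$ over $F_\infty$, at least one of these objects exists:*

- *a nonnegative $x:J\to F$ with $A\cdot x\le b$;*
- *a nonnegative $y:I\to F$ with $(-A^T)\cdot y\le0$ and $b\cdot y<0$.*

*They exclude each other for all $A,b$ with a given pattern if and only if the pattern is blocked or meets the following three requirements: $b$ has no $\bot$; (C1) holds; and (C2) holds or $I_0=\emptyset$.*

#### 1.3.1 Example: watering a garden

A garden needs $5$ units of water. A tank holds $3$ units, and its valve releases water infinitely fast. A pump supplies one unit per hour. The valve costs $1$ per hour and the pump costs $2$. With operating times $v,p\ge0$, the program is
$$\min\ v+2p\qquad\text{subject to}\qquad\top\cdot v\le3,\qquad\bot\cdot v-p\le-5.$$
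Its dual, in variables $y_1,y_2\ge0$, is
$$\min\ 3y_1-5y_2\qquad\text{subject to}\qquad\bot\cdot y_1+\top\cdot y_2\le1,\qquad y_2\le2.$$
Condition (V2) fails, and the arithmetic (1) gives $P^\star=0$ and $D^\star=-10$.

The canonical lift has the solution $v=3\varepsilon$, $p=2$, of value $4$. It empties the tank in an instant and pumps the rest. The dual solution $y=(2,2)$ has value $-4$ and certifies optimality.

Now lift $\bot$ to $-\theta M$ instead, with $0<\theta\in F$, so that each unit leaving the tank delivers $\theta$ units. The optimum becomes $2\max(0,5-3\theta)$. Lifting $\top$ to $M^2$ and $\bot$ to $-M$ gives $10$. The extremes $0$ and $10$ are $P^\star$ and $-D^\star$, as Theorem 1.11 asserts.

### 1.4 Structure of this paper

Section 2 collects elementary facts about scales and optima. Theorem 1.3 is proved in Section 3, and the main theorem in Section 4. Sections 5 and 6 treat lifts and patterns. Section 7 tests variations of our definitions, and Section 8 discusses earlier work. The only external result used in the proofs is Theorem 1.2. Unlike the proofs in [9], ours have not been checked by a proof assistant.

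## 2 Preliminaries

### 2.1 Infinitesimals and standard parts

Let $N\subseteq R$ be nonempty and closed under left multiplication by $O$. If $0\ne t\in N$ and $|s|\le|t|$, then $|st^{-1}|\le1$, so $s=(st^{-1})t\in N$. Also $|s+t|\le|2t|$. Hence $N$ is a convex additive subgroup, and it is a scale. In particular, all scales are convex.

A nonzero $t\in\mathfrak m$ has $|t^{-1}|>1$, so $\mathfrak m\subseteq O$. For nonzero $a\in O$, the identities
$$t^{-1}=(at)^{-1}a=a(ta)^{-1}$$
show that $at,ta\in\mathfrak m$. Thus $\mathfrak m$ is a convex two-sided ideal of $O$. Every element of $O\setminus\mathfrak m$ is a unit of $O$, so $O/\mathfrak m$ is a linearly ordered division ring.

The map $\operatorname{std}$ is monotone, commutes with negation, and is a ring homomorphism on $O$. Adding a finite element to an infinite one does not change its standard part. Consequently,
$$s\le_{\mathfrak m}t\ \Longrightarrow\ \operatorname{std}s\le\operatorname{std}t,\tag{2}$$
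and the converse holds when $s$ and $t$ are finite.

### 2.2 Scales

If $N$ is a scale and $t\in R$, then $Nt$ is a scale. Finite sums of scales are scales.

**Lemma 2.1** (`scale_dichotomy`). *Every scale either is contained in $\mathfrak m$ or contains $O$.*

*Proof.* If a scale contains $t\notin\mathfrak m$, then $t^{-1}\in O$. The scale therefore contains $t^{-1}t=1$, and hence $O$. ∎

**Lemma 2.2** (`polar_polar`). *For a scale $N$ and $t\ne0$, we have $t\in N^\circ$ if and only if $t^{-1}\notin N$. The set $N^\circ$ is a scale of $R^{\mathrm{op}}$, and its polar there is $N$.*

*Proof.* By Lemma 2.1, $Nt\subseteq\mathfrak m$ is equivalent to $1\notin Nt$, that is, to $t^{-1}\notin N$. Since $\mathfrak m$ is a right ideal, $N^\circ$ is a right $O$-submodule. Applying the first assertion twice gives the last. ∎

It follows that dualizing a scaled program twice returns the same program.

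### 2.3 Optima

When the optimum of a program is defined, it is the infimum of the values in $F_\infty$. If there is a least value, finite or not, it is the optimum. Whether the optimum is defined, and what it equals, depends only on the upward closure of the set of values.

## 3 Proving Bartl's theorem with cuts

We use the notation of Section 1.1. For $u:K\to R$, put
$$X_u=\{w\in W:\alpha_k(w)\ge u_k\text{ for all }k\}.$$
Call $S\subseteq K$ *good* if some multiplier family vanishes outside $S$. For each good $S$, fix one such family $\lambda^S$. These finitely many families do not depend on $u$.

The following lemma is the classical argument for a fixed right-hand side, included for completeness.

**Lemma 3.1** (`finitely_many_multipliers`). *Suppose that there is no descent ray and that $X_u\ne\emptyset$. Then $\gamma(w)=\sum_ku_k\lambda^S_k$ for some $w\in X_u$ and some good $S$.*

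*Proof.* For $w\in X_u$, let $S(w)=\{k:\alpha_k(w)=u_k\}$.

Suppose that $\gamma(d)<0$ and that $\alpha_k(d)\ge0$ for all $k\in S(w)$. As $d$ is not a descent ray, some $k$ has $\alpha_k(d)<0$, and all such $k$ lie outside $S(w)$. Put
$$t=\min_{k:\ \alpha_k(d)<0}\ (\alpha_k(w)-u_k)(-\alpha_k(d))^{-1}>0.$$
Then $w+td\in X_u$ and $\gamma(w+td)<\gamma(w)$. If moreover $\alpha_k(d)=0$ for all $k\in S(w)$, then $S(w+td)\supsetneq S(w)$.

Call $w$ *settled* if $\gamma$ vanishes on $\bigcap_{k\in S(w)}\ker\alpha_k$. If $w$ is not settled, this submodule contains a vector $d$ with $\gamma(d)<0$. The step above then decreases $\gamma$ and enlarges $S(w)$. After at most $|K|$ steps we reach a settled point.

Two settled points with the same set $S(w)$ have the same value of $\gamma$, because their difference lies in the above submodule. So $\gamma$ takes finitely many values on settled points, and it attains its minimum over $X_u$ at some $w$.

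Put $S=S(w)$. By minimality and the step above, no $d$ satisfies $\gamma(d)<0$ and $\alpha_k(d)\ge0$ for all $k\in S$. Theorem 1.2, applied to $(\alpha_k)_{k\in S}$, shows that $S$ is good. Finally,
$$\gamma(w)=\sum_{k\in S}\alpha_k(w)\lambda_k^S=\sum_ku_k\lambda_k^S.\qquad∎$$

*Proof of Theorem 1.3.* The two objects exclude each other by Theorem 1.2. Suppose that neither exists. Then for each good $S$ there is $u^S\in\prod_kU_k$ such that
$$\gamma(w)>\sum_ku^S_k\lambda^S_k\qquad\text{for all }w\in X.\tag{3}$$
Choose $w_0\in X$. Let $u_k$ be the minimum of $\alpha_k(w_0)$ and the finitely many elements $u_k^S$. Then $u_k\in U_k$, so $w_0\in X_u\subseteq X$. Lemma 3.1 gives $w\in X$ and a good $S$ with
$$\gamma(w)=\sum_ku_k\lambda_k^S\le\sum_ku_k^S\lambda_k^S.$$
This contradicts (3). ∎

## 4 Proving the scaled strong duality

Throughout this section, $P$ is a scaled program and $D$ is its dual.

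**Lemma 4.1** (`weakDuality`). *If $x$ solves $P$ and $y$ solves $D$, then $-(b\cdot y)\le_{\mathfrak m}c\cdot x$. Hence $-q\le p$ for every value $p$ of $P$ and every value $q$ of $D$.*

*Proof.* There are $e_i\in E_i$ and $z_j\in N_j^\circ$ with
$$\sum_jx_jA_{ij}\le b_i+e_i,\qquad-\sum_iA_{ij}y_i\le c_j+z_j.$$
Multiply the first inequality by $y_i$ on the right and the second by $x_j$ on the left. Summing over all $i$ and $j$ gives
$$0\le b\cdot y+c\cdot x+\sum_ie_iy_i+\sum_jx_jz_j.$$
The last two sums lie in $\mathfrak m$, by the definition of the polar. The statement about values follows from (2). ∎

The next lemma is the core of the proof. It applies even when $c\cdot x$ and $b\cdot y$ are infinite.

**Lemma 4.2** (`strongDuality_aux`). *If $P$ has a solution, then at least one of the following holds.*

- *(a) There are solutions $x$ of $P$ and $y$ of $D$ with $c\cdot x+b\cdot y\in\mathfrak m$.*
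- *(b) For every solution $x^0$ of $P$ and every $t\in O$, some solution $x$ satisfies $c\cdot x\le c\cdot x^0-t$.*

*Proof.* Apply Theorem 1.3 with $W=R^J$, $V=R$, $\gamma(x)=c\cdot x$, and the following three families of linear forms.

| Linear form | Upward closed set | Name of multiplier |
|---|---|---|
| $x\mapsto x_j$ | $R_{\ge0}$ | $s_j$ |
| $x\mapsto-x_j$ | $N_j+R_{\ge0}$ | $z_j$ |
| $x\mapsto-\sum_jx_jA_{ij}$ | $-b_i+E_i+R_{\ge0}$ | $y_i$ |

Scales are convex and closed under negation, so $X$ is exactly the set of solutions of $P$. There is no descent ray, because the first two families force $d=0$. We thus obtain nonnegative multipliers $s,z,y$. Evaluating their defining identity at unit vectors gives
$$c_j=s_j-z_j-\sum_iA_{ij}y_i.\tag{4}$$

Consider the scale
$$G=\sum_jN_jz_j+\sum_iE_iy_i.$$
Taking $u=(0,n,-b+e)$ in Theorem 1.3, with $n_j\in N_j$ and $e_i\in E_i$, shows that
$$\text{for every $g\in G$, some solution $x$ has }\ c\cdot x\le-(b\cdot y)+g.\tag{5}$$
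Conversely, let $x$ be a solution, and choose $e_i\in E_i$ with $\sum_jx_jA_{ij}\le b_i+e_i$. By (4),
$$c\cdot x\ge-\sum_jx_jz_j-\sum_i(b_i+e_i)y_i.$$
Therefore
$$\text{for every solution $x$, some $g\in G$ has }\ c\cdot x\ge-(b\cdot y)+g.\tag{6}$$

By Lemma 2.1 there are two cases.

Suppose that $G\subseteq\mathfrak m$. Then $y_i\in E_i^\circ$ and $z_j\in N_j^\circ$. By (4) we have $-\sum_iA_{ij}y_i\le c_j+z_j$, so $y$ solves $D$. By (5) with $g=0$, some solution $x$ has $c\cdot x+b\cdot y\le0$. By Lemma 4.1 this sum is bounded below by an infinitesimal, so it lies in $\mathfrak m$. This is (a).

Suppose that $O\subseteq G$. Given $x^0$, take $g$ from (6). For $t\in O$ we have $g-t\in G$, so (5) gives a solution $x$ with
$$c\cdot x\le-(b\cdot y)+g-t\le c\cdot x^0-t.$$
This is (b). ∎

*Proof of Theorem 1.6.* If both programs are infeasible, both optima are $\top$. Otherwise, since dualization is an involution, we may assume that $P$ is feasible. Apply Lemma 4.2.

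In case (a), the values $p$ of $x$ and $q$ of $y$ satisfy $p=-q$. By Lemma 4.1, every value of $P$ is at least $p$ and every value of $D$ is at least $q$. Hence $P^\star=p$ and $D^\star=q$.

In case (b), start from a solution $x^0$ whose value is not $\top$. Varying $t$ shows that $P$ is unbounded, so $P^\star=\bot$. By Lemma 4.1, every value $q$ of $D$ satisfies $-q\le r$ for all $r\in F$. Thus $q=\top$, and $D^\star=\top$. ∎

*Proof of Corollary 1.7.* Take $c=0$. The dual is feasible, because $y=0$ has value $0$. If the first object exists, then $P^\star=0$. Hence $D^\star=0$, and the second object does not exist. If the first object does not exist, then $P^\star=\top$. Hence $D$ is unbounded, and the second object exists. ∎

## 5 Proving the theorems about lifts

Now $P=(A,b,c)$ is an extended program over a field $F=O/\mathfrak m$, as in Section 1.3. Dualization is a bijection between the lifts of $P$ and the lifts of $D$. It takes the canonical lift of $P$ to the canonical lift of $D$. Tildes denote lifted data.

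**Lemma 5.1** (`value_le_of_lift`). *For every value $p$ of a lift of $P$, the program $P$ has a value at most $p$.*

*Proof.* Let $\tilde a:J\to R$ be arbitrary and let $\tilde x:J\to O$ be nonnegative. Denote their standard parts by $a$ and $x$. We claim that
$$a\cdot x\le\operatorname{std}(\tilde a\cdot\tilde x).\tag{7}$$
This is clear if $a$ contains $\bot$. Otherwise, the terms with finite coefficients have a finite sum, whose standard part is $\sum_{a_j\in F}x_ja_j$. The terms with $a_j=\top$ are nonnegative. Such a term is infinite when $x_j>0$, because $\tilde x_j$ is then a unit of $O$. Comparison with (1) proves (7).

If $\tilde x$ solves the lift, then (7) and (2), applied to each row, give $A\cdot x\le b$. Applying (7) to the objective finishes the proof. ∎

**Lemma 5.2** (`best_lift`). *There is a lift $Q$ of $P$ such that every value of $P$ is a value of $Q$.*

*Proof.* Choose a positive infinite $M\in R$. Lift the finite coefficients arbitrarily. In $A$ and $c$, replace $\top$ by $M$ and $\bot$ by $-M^4$. In $b$, replace $\top$ by $M^2$ and $\bot$ by $-M$.

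Let $x$ solve $P$. Choose representatives $x'_j\in O$ of its coordinates, with $x'_j=0$ whenever $x_j=0$. Put
$$\tilde x_j=x'_j+M^{-2},\qquad\kappa=\sum_j\tilde x_j\in O.$$
Let $a$ be a row of $A$ or the vector $c$. Every entry of $\tilde a$ is at most $M$, so
$$\tilde a\cdot\tilde x\le\kappa M<M^2.\tag{8}$$
If $a$ contains $\bot$, then
$$\tilde a\cdot\tilde x\le-M^2+\kappa M<-M.\tag{9}$$
A term with $a_j=\top$ equals the infinitesimal $M^{-1}$ if $x_j=0$, and is positive infinite if $x_j>0$. Together with (9), this shows in all three cases of (1) that
$$\operatorname{std}(\tilde a\cdot\tilde x)=a\cdot x.\tag{10}$$

Consider constraint $i$. If $b_i=\top$, it holds by (8). If row $i$ contains $\bot$, it holds by (9), since $\tilde b_i\ge-M$. Otherwise both sides of $(A\cdot x)_i\le b_i$ are finite, and it holds by (10) and the converse of (2). So $\tilde x$ solves $Q$, and its value is $c\cdot x$ by (10). ∎

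*Proof of Theorem 1.11.* By Lemmas 5.1 and 5.2, the value sets of $P$ and $Q$ have the same upward closure. Since $Q^\star$ is defined by Theorem 1.6, so is $P^\star$, and $P^\star=Q^\star$. Lemma 5.1 also gives $P^\star\le L^\star$ for every lift $L$. This proves the first assertion, which applies equally to $D$.

If $L$ is admissible and $L'$ is its dual, Theorem 1.6 gives
$$P^\star\le L^\star=-(L')^\star\le-D^\star.$$
If $P$ is feasible, then $Q$ is admissible and attains the lower bound. If $P$ is infeasible and $D$ is feasible, choose $L$ so that $(L')^\star=D^\star$. This lift is admissible, and it attains the lower bound because $P^\star=\top$. Exchanging $P$ and $D$ shows that the upper bound is attained too. ∎

**Lemma 5.3** (`canonical_of_valid`). *If $P$ is valid, then every value of $P$ is a value of its canonical lift.*

*Proof.* Let $S$ consist of those $j$ for which $c_j=\bot$ or column $j$ of $A$ contains $\bot$. By (V2), (V4) and (V6), for $j\in S$ column $j$ has no $\top$ and $c_j\ne\top$.

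Let $x$ solve $P$. Choose $C\in F$ such that $C>\sum_jx_j$ and
$$C>\sum_{j:\ A_{ij}\in F}x_jA_{ij}-b_i\qquad\text{whenever }b_i\in F.$$
Put $\tilde x_j=x_j+C\varepsilon$ for $j\in S$, and $\tilde x_j=x_j$ otherwise. We check constraint $i$.

- The case $b_i=\bot$ does not occur. By (V3) we would have $(A\cdot x)_i\ne\bot$, so $x$ would not be a solution.
- If $b_i=\top$, the row has no $\top$ by (V5). The lifted left-hand side is then bounded above by a finite element, hence by $M$.
- If $b_i\in F$ and the row contains $\bot$, it has no $\top$ by (V1). The lifted left-hand side is at most $-C+\sum_{A_{ij}\in F}\tilde x_jA_{ij}$, whose standard part is less than $b_i$.
- If $b_i\in F$ and the row has no $\bot$, then $A_{ij}=\top$ implies $x_j=0$ and $j\notin S$, so $\tilde x_j=0$. The lifted left-hand side is finite, with standard part $(A\cdot x)_i\le b_i$.

So $\tilde x$ is a solution. Recall that $\tilde x_j=x_j$ whenever $c_j=\top$. If $c$ has no $\bot$, it follows that $\operatorname{std}(\tilde c\cdot\tilde x)=c\cdot x$. If $c$ contains $\bot$, that entry contributes at most $-CM$, so
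$$\tilde c\cdot\tilde x\le_O\Bigl(\sum_jx_j-C\Bigr)M.$$
The value of $\tilde x$ is then $\bot=c\cdot x$. ∎

*Proof of Theorem 1.9.* The first assertion is Theorem 1.6 for the canonical lift. If $P$ is valid, Lemmas 5.1 and 5.3 show that the value sets of $P$ and of its canonical lift have the same upward closure. Hence $P^\natural=P^\star$. Dualization exchanges (V1) with (V2), (V3) with (V4), and (V5) with (V6). So $D$ is valid too, and $D^\natural=D^\star$. ∎

*Proof of Corollary 1.10.* Let $x$ solve the canonical lift with value $p\ne\top$. Delete all terms of degree at least $3$ from the power series $x_j$. This preserves nonnegativity. It changes the left-hand sides and the objective only by infinitesimals, since all coefficients lie in $\varepsilon^{-2}O$. We may therefore assume that the $x_j$ are polynomials in $\varepsilon$.

Each $(\tilde A\cdot x-\tilde b)_i$ is a Laurent polynomial bounded above by an infinitesimal, hence by $C\varepsilon$ for some real $C$. The sign of a Laurent polynomial in $\mathbb R((\varepsilon))$ is its sign at all sufficiently small positive real arguments. Since $C/\mu\le\mu^{-1/2}$ for large $\mu$, the vector $x(1/\mu)$ solves $P_\mu$ for large $\mu$. This vector stays bounded, so its value in $P_\mu$ tends to $p$. Hence
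$$\limsup_{\mu\to\infty}P_\mu^\star\le P^\natural.$$
This inequality is trivial if no such $x$ exists, and the same inequality holds for $D$. The ordinary programs $P_\mu$ and $D_\mu$ are dual to each other, so weak duality gives
$$\liminf_{\mu\to\infty}P_\mu^\star\ge-\limsup_{\mu\to\infty}D_\mu^\star\ge-D^\natural=P^\natural.\qquad∎$$

## 6 Proving the classification of patterns

Every nonnegative vector satisfies the constraints of $P$ indexed outside $I_0$. The same holds for the constraints of $D$ indexed outside $J_0$. Dualization exchanges $I_0$ with $J_0$, and (C1) with (C2). We write $\mathbf e_k$ for a unit vector.

When $b$ and $c$ contain no $\bot$, restricting $P$ to rows $I_0$ and columns $J_0$ gives an ordinary program $P_0$. Its dual is the corresponding restriction $D_0$ of $D$.

**Lemma 6.1** (`reduce_to_core`). *Suppose that $b,c$ contain no $\bot$ and that (C2) holds. Then the solutions of $P$ with value other than $\top$ are exactly the solutions of $P_0$ extended by zeros, and the values agree.*

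*Proof.* Let $x$ be such a solution of $P$, and let $j\notin J_0$. By (C2), $x_j>0$ would give either $c\cdot x=\top$ or $(A\cdot x)_i=\top>b_i$ for some $i\in I_0$. Thus $x$ is supported in $J_0$. On vectors supported in $J_0$, the objective and the constraints indexed by $I_0$ are those of $P_0$, and the other constraints hold automatically. ∎

*Proof of Theorem 1.12.* Assume (2). If $b_i=\bot$ for some $i\in I_0$, then $P$ has no solution, so $P^\star=\top$. If $D$ is feasible, Theorem 1.11 gives $-D^\star=\top$, as required. The other kind of blocked pattern is symmetric. If the pattern is not blocked, Lemma 6.1 applies to both $P$ and $D$. Ordinary duality for $P_0$ and $D_0$ then gives (1).

Now assume that (2) fails, and set all finite coefficients to zero. The pattern is not blocked, so the zero vectors solve $P$ and $D$. Their values lie in $\{0,\bot\}$, so both programs are feasible.

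If $b$ or $c$ contains $\bot$, then one optimum is $\bot$ while the other is not $\top$, and (1) fails.

Otherwise, by symmetry, we may assume that (C2) fails at some $j\notin J_0$. Then $c_j$ is finite, column $j$ contains $\top$, and $A_{ij}=0$ for all $i\in I_0$. Change $c_j$ to $-1$. For every $t\ge0$, the vector $t\mathbf e_j$ solves $P$ with value $-t$, so $P^\star=\bot$. The dual remains feasible, because its constraint $j$ holds automatically. Again (1) fails. ∎

*Proof of Theorem 1.13.* With $c=0$, the vector $y=0$ shows that $D$ is feasible. If there is no $x$, then $P^\star=\top$. Theorem 1.11 gives $D^\star=\bot$, so $y$ exists.

We next prove that the stated condition is sufficient. For a blocked pattern there is no $x$. Suppose that $b$ has no $\bot$ and that (C1) holds. If (C2) holds and $x$ exists, then $D^\star=0$ by Theorem 1.12, so there is no $y$. If $I_0=\emptyset$, Lemma 6.1 applied to $D$ shows that its only value other than $\top$ is $0$. Again there is no $y$.

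For necessity, consider a pattern that fails the condition, and set all finite coefficients to zero. The pattern is not blocked, and one of the following cases applies. In each of them both objects exist.

- If $b$ contains $\bot$, take $x=0$ and $y=0$.
- If $b$ has no $\bot$ and (C1) fails at $i\notin I_0$, then $b_i$ is finite and $A_{ij}=0$ for all $j\in J_0$. Change $b_i$ to $-1$, and take $x=0$ and $y=\mathbf e_i$.
- If $b$ has no $\bot$, (C2) fails at $j\notin J_0$, and there is some $i\in I_0$, then $A_{ij}$ and $b_i$ are finite. Change both to $-1$, and take $x=\mathbf e_j$ and $y=\mathbf e_i$. Constraint $i$ of $P$ reads $-1\le-1$. All other constraints indexed by $I_0$ or $J_0$ read $0\le0$, and $b\cdot y=-1$. ∎

## 7 Counterexamples

### 7.1 Other scales in the dual

The use of polars in Definition 1.5 is forced, already for one variable and one constraint.

**Proposition 7.1** (`polar_necessary`). *Let $N,E$ be scales of $R$, and let $N',E'$ be scales of $R^{\mathrm{op}}$. Suppose that, for all $a,b,c\in R$, the programs $(a,b,c,N,E)$ and $(-a,c,b,N',E')$ have opposite optima whenever one of them is feasible. Then $N'=E^\circ$ and $E'=N^\circ$.*

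*Proof.* For $t>0$, take $a=c=0$ and $b=-t^{-1}$. The second program is feasible. The first has optimum $0$ exactly when $t^{-1}\in E$, which by Lemma 2.2 means $t\notin E^\circ$. The second has optimum $0$ exactly when $t^{-1}N'\subseteq\mathfrak m$, which by Lemma 2.1 in $R^{\mathrm{op}}$ means $t\notin N'$. Thus $N'=E^\circ$. Exchanging the two programs gives $N=(E')^\circ$, that is, $E'=N^\circ$. ∎

### 7.2 Omitting the tolerances

One could substitute infinite elements for $\bot$ and $\top$, apply ordinary duality over $R$, and take standard parts. This does not recover Theorem 1.1. The valid program
$$\min\ z\qquad\text{subject to}\qquad x\le0,\qquad\bot\cdot x-z\le-1,\qquad x,z\ge0$$
has optimum $0$. If $\bot$ is replaced by any element of $R$ and the constraints are read exactly, the optimum is $1$. The same example shows that Corollary 1.10 fails without the perturbation $\mu^{-1/2}$.

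### 7.3 Omitting the infinitesimal parts of variables

When $b,c$ contain no $\bot$, one can force duality trivially by declaring that $P$ means $P_0$. This discards all interaction between infinities. In Section 1.3.1 it gives cost $0$, although the tank holds less water than the garden needs.

The defect is not specific to this rule. Each constraint of that example, taken alone, forms a valid program solved by $v=p=0$. Hence every interpretation that tests constraints separately on vectors over $F$, and agrees with [9] on the solutions of valid programs, accepts $v=p=0$.

## 8 Related work

### 8.1 Farkas-like theorems

The closest work is that of Dvorak and Kolmogorov [9], also presented in Dvořák's thesis [8]. Extended programs, their symmetric dual and the validity conditions come from there. So does the deletion of rows and columns, which Lemma 6.1 refines.

- Bartl [2] proved the Farkas lemma and LP duality over linearly ordered division rings, with objectives in an ordered module.
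- Bartl and Dubey [3] and Scowcroft [14] obtained Farkas-type results over certain ordered rings.
- Chih [6] exhibited duality gaps for exact linear programming over ordered rings that are not division rings. Theorem 1.6 shows that, for variables in $O$, infinitesimal tolerances restore duality.
- Maxwell and Smith [12] proved Farkas-type results over stringent ordered hyperfields, where the sum of opposite elements is multivalued.

The fact behind Section 3, that finitely many dual solutions serve all right-hand sides, is classical in parametric linear programming; see Walkup and Wets [17].

### 8.2 Infinite, infinitesimal and inexact data

Linear programming over fields of rational functions was developed by Jeroslow [11], and constraints that hold only in the limit appear in Duffin's work [7]. Convex subgroups used as error terms are the *neutrices* of nonstandard analysis; Tran and van den Berg [15] apply them to linear systems.

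Discontinuities like the one in Section 7.2 are studied in singularly perturbed linear programming [1, 13]. Over an ultrapower of $\mathbb R$, the case of Theorem 1.6 with ranges $O$ and tolerances $\mathfrak m$ is related to the continuity of polarity for convex cones [16]. Theorem 1.11 is an analogue of the best and worst optimal values in interval linear programming [10], and of the principle "primal worst equals dual best" of Beck and Ben-Tal [4]. Perturbing right-hand sides by a small parameter goes back to Charnes [5].

## 9 Conclusion

Strong duality needs no restriction on the positions of infinite coefficients, once their magnitudes are specified and each tolerance is paired with the polar range in the dual. The arithmetic of Dvorak and Kolmogorov computes the best case over all magnitudes, and its dual computes the worst admissible case. Their six conditions are one way to make the two agree, and Theorem 1.12 describes every pattern that guarantees agreement.

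## References

1. K. Avrachenkov, R. S. Burachik, J. A. Filar, V. Gaitsgory. Constraint augmentation in pseudo-singularly perturbed linear programs. *Math. Program.* 132 (2012), 179–208.
2. D. Bartl. Farkas' Lemma, other theorems of the alternative, and linear programming in infinite-dimensional spaces: a purely linear-algebraic approach. *Linear Multilinear Algebra* 55 (2007), 327–353.
3. D. Bartl, D. Dubey. A discrete variant of Farkas' Lemma. *Oper. Res. Lett.* 45 (2017), 160–163.
4. A. Beck, A. Ben-Tal. Duality in robust optimization: primal worst equals dual best. *Oper. Res. Lett.* 37 (2009), 1–6.
5. A. Charnes. Optimality and degeneracy in linear programming. *Econometrica* 20 (1952), 160–170.
6. T. Chih. Generalized affine programming & duality gap with non-division rings. arXiv:1504.02501.
7. R. J. Duffin. Infinite programs. In *Linear Inequalities and Related Systems*, Princeton University Press, 1956.
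8. M. Dvořák. *Pursuit of Truth and Beauty in Lean 4: Formally Verified Theory of Grammars, Optimization, Matroids*. PhD thesis, ISTA, 2026. arXiv:2602.12891.
9. M. Dvorak, V. Kolmogorov. Duality theory in linear optimization and its extensions: formally verified. *Annals of Formalized Mathematics* 2 (2026). arXiv:2409.08119.
10. M. Fiedler, J. Nedoma, J. Ramík, J. Rohn, K. Zimmermann. *Linear Optimization Problems with Inexact Data*. Springer, 2006.
11. R. G. Jeroslow. Asymptotic linear programming. *Oper. Res.* 21 (1973), 1128–1141.
12. J. Maxwell, B. Smith. Convex geometry over ordered hyperfields. arXiv:2301.12760.
13. A. A. Pervozvanskii, V. G. Gaitsgori. *Theory of Suboptimal Decisions*. Kluwer, 1988.
14. P. Scowcroft. Nonnegative solvability of linear equations in certain ordered rings. *Trans. Amer. Math. Soc.* 358 (2006), 3535–3570.
15. N. V. Tran, I. van den Berg. Gaussian elimination for flexible systems of linear inclusions. *Port. Math.* 81 (2024), 265–305.
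16. D. W. Walkup, R. J.-B. Wets. Continuity of some convex-cone-valued mappings. *Proc. Amer. Math. Soc.* 18 (1967), 229–235.
17. D. W. Walkup, R. J.-B. Wets. Lifting projections of convex polyhedra. *Pacific J. Math.* 28 (1969), 465–475.

## Appendix: dependencies between theorems

| Result | Proved from |
|---|---|
| 1.3 `cutFarkasBartl` | 1.2, 3.1 |
| **1.6 `ScaledLP.strongDuality`** | 1.3, 2.1, 2.2, 4.1, 4.2 |
| 1.7 `scaledFarkas` | 1.6 |
| 1.9 `canonicalDuality`, which implies 1.1 | 1.6, 5.1, 5.3 |
| 1.10 `bigM_limit` | 1.9, 4.1 |
| 1.11 `dualityGap` | 1.6, 5.1, 5.2 |
| 1.12 `patternDuality` | 1.6, 1.11, 6.1 |
| 1.13 `patternFarkas` | 1.11, 1.12, 6.1 |
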